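# Recursive Procrastination: Configuring Dynamic and Recursive Algorithms in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime guarantees for algorithm configuration treat each configuration as indivisible. A solver that makes a new choice at every iteration or recursive call has exponentially many configurations, so these guarantees say little about it. We show that if calls fall into types that determine their statistical behavior, an $(\epsilon,\delta)$-optimal configuration can be found in solver time $\tilde O(n\cdot \mathrm{OPT}/(\delta\epsilon^2))$, where $n$ is the number of (type, option) pairs. This is the cost of choosing among $n$ unrelated algorithms, and it is optimal up to logarithmic factors. We assume nothing about recursion depth, branching, or whether suboptimal configurations terminate. The proof uses a new way of reusing adaptively collected data. It also gives a horizon-free sample complexity, linear in the number of states, for learning stationary policies in Markov decision processes.

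## 1 Introduction

Kleinberg, Leyton-Brown and Lucier [2017] gave the first algorithm configuration procedure with a worst-case runtime guarantee. Let OPT be the best expected runtime among $n$ configurations. Their Structured Procrastination finds a configuration within a factor $1+\epsilon$ of OPT, after capping a $\delta$ fraction of its runs, in time $\tilde O(n\cdot\mathrm{OPT}/(\delta\epsilon^2))$. They also proved this nearly optimal. Later procedures adapt to gaps and variances [Weisz *et al.*, 2018; 2019; Kleinberg *et al.*, 2019] or optimize utilities [Graham *et al.*, 2023b]. All of them pay separately for each configuration they consider. Balcan *et al.* [2020] reduce an infinite space to a finite list, but need an oracle for its piecewise structure, and the list can be exponentially long.

Many solvers make their choices during the run. A sorting routine picks a method for each subarray, a backtracking solver picks a branching rule at each node, and a local search changes operators as it proceeds. With $A$ options in each of $S$ situations there are $A^S$ configurations. The choices interact, since each determines which situations arise later, and a few bad ones can make a run exponentially long or infinite. Such solvers are widely tuned in practice [Lagoudakis and Littman, 2000; Ansel *et al.*, 2009; Adriaensen *et al.*, 2022; Scavuzzo *et al.*, 2022]. To our knowledge, no method for doing so has a runtime bound polynomial in $S$, $A$ and OPT alone.

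We give such a method, *Recursive Procrastination*, for the Markov model on which much of that work is based. It competes with all $A^S$ configurations in solver time

$$\tilde O\!\left(\frac{SA}{\delta\epsilon^2}\,\mathrm{OPT}\right),$$

and we prove a lower bound that matches up to logarithmic factors for every $S$ and every $A\ge2$. In this model, per-instance, dynamic and recursive configuration therefore cost essentially the same as static configuration with $SA$ candidates.

The model is a branching Markov decision process. Planning in a known process is well understood [Etessami *et al.*, 2012]. Finite-sample learning results assume a fixed depth and restricted branching [Du and Chen, 2022], or a bound on the expected length of a run under every policy [Hahn *et al.*, 2022]. These assumptions exclude the slow configurations that make our problem difficult.

When each call makes at most one further call, the problem is close to ordinary reinforcement learning. The horizon-free regret bounds for that setting contain an additive term proportional to $S^2A$ [Zhang *et al.*, 2021; Tarbouriech *et al.*, 2021]. They would thus give a quadratic dependence on $S$ even in this special case. The term arises because estimated values depend on the same samples that are used to average them.

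The two closest techniques each overcome this dependence under an extra assumption. Agarwal *et al.* [2020] fix the value of one state, which makes the other values independent of its samples. They need sample counts chosen in advance, and obtain them from a simulator. Zhang *et al.* [2024] allow adaptive counts by observing that the order in which counts double has a short description. They need a separate transition law at each time step, which rules out cycles. We use both ideas, and connect them by a lemma showing that it suffices to *put off using the newest data* for each pair by a random number of batches (Lemma 4.3).

Other ingredients are also borrowed. Random captimes were related to utilities by Graham *et al.* [2023a], and our exponential transform acts like the estimator of Catoni [2012]. Lemma 4.3 measures adaptivity by mutual information, as in Russo and Zou [2016], and amplifies with independent random sets, as in Bollobás and Thomason [1987]. Our outer doubling loop follows Weisz *et al.* [2018].

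Section 2 defines the problem, and Section 3 shows that procedures which observe only total runtimes need exponential time. Section 4 proves the main theorem, Section 5 treats infinite sets of options, and Section 6 gives the lower bound. Section 7 derives a consequence for reinforcement learning.

## 2 Problem Statement

A *recursive configuration problem* is a tuple $(\mathcal S,s_0,N,P)$. Here $\mathcal S$ is a set of $S$ *types*. The type of a call is what the solver may consult when making a choice, such as the procedure called, the size of its argument, and some discretized features. $N$ is a set of $n$ *pairs* $z=(s,a)$, where $a$ is an *option* available at type $s$. Every type has at least one option.

A *run* on a fresh instance begins with one pending call, of type $s_0$. In a *step*, the solver takes the next pending call and executes an option on it. The *outcome* $\omega=(c;s_1,\dots,s_k)$ consists of the time $c\in[1,\infty]$ that the step takes and the types of the $k\ge0$ new calls it creates. Time is thus measured in units of the shortest possible step. The run ends when no call is pending.

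**Assumption 2.1** *Conditional on everything observed so far, the outcome of a step that uses pair $z$ has distribution $P_z$.*

The distributions $P_z$ are unknown and arbitrary. The configurator may start runs, choose options, observe completed steps, and abandon a run at any moment. It cannot create a call of a chosen type or return to an earlier point of a run. As in earlier work, its runtime is the total time for which it runs the solver.

A *configuration* $\pi$ assigns an option to each type. Let $T(\pi)\in[1,\infty]$ be the total time of a run of $\pi$. Write $R(\pi)=\mathrm E\,T(\pi)$ and $R_\theta(\pi)=\mathrm E\min\{T(\pi),\theta\}$. We assume that $\mathrm{OPT}=\min_\pi R(\pi)$ is finite, but no bound on it is known.

**Definition 2.2** [Kleinberg *et al.*, 2017] *A configuration $\pi$ is $(\epsilon,\delta)$-optimal if some $\theta$ satisfies both $R_\theta(\pi)\le(1+\epsilon)\mathrm{OPT}$ and $\Pr(T(\pi)>\theta)\le\delta$.*

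With one type and no further calls, this is static configuration. If the first step computes a feature of the instance and makes one call whose type is that feature, it is per-instance configuration. With $k\le1$ throughout, it is dynamic configuration.

**Example 2.3** *Let the types be sizes $0,\dots,r$, with runs starting at size $r$, and let every step take time 1. Size 0 makes no calls. At each other size, one option makes two calls of the next smaller size and the other makes four. Then $\mathrm{OPT}<2^{r+1}$, while a configuration with $j$ wrong choices takes time at least $2^{r+j}$. By Hoeffding's inequality, all but an $e^{-r/8}$ fraction of configurations have $j\ge r/4$. The best of polynomially many random configurations is therefore exponentially slower than OPT with high probability.*

## 3 Runtime of End-to-End Procedures

Call a procedure *end-to-end* if it runs whole configurations and observes only their capped total times. Structured Procrastination and its successors are of this kind. We first note that observing individual steps is necessary, and so is some assumption like 2.1.

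**Theorem 3.1** *There is a family of problems with $S$ types, $A$ options per type and $\mathrm{OPT}=S$ with the following property. For $\delta<1$, an end-to-end procedure that finds an $(\epsilon,\delta)$-optimal configuration within time $t$ with probability $3/4$ on each of them has $t\ge(\frac34A^S-1)\mathrm{OPT}$. Without Assumption 2.1, the same bound holds for procedures that observe steps.*

**Proof:** Arrange the types in a chain of unit-time steps, and choose a secret configuration uniformly at random. For the first claim, let every wrong option run forever. For the second, let wrong options behave like right ones, except that the last step runs forever unless all choices were right.

In both cases only the secret configuration is $(\epsilon,\delta)$-optimal. A run is informative only if it lasts for time $S$, and then it tests a single guess. With $t/S$ tests and one final guess, the success probability is at most $(t/S+1)/A^S$. ∎

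## 4 The Case of Few Options

Our method first produces a shortlist of $\tilde O(n)$ configurations, one of which is likely to be nearly optimal. It then compares them directly. Algorithm 1 builds the shortlist. It uses a long captime $\Theta$, a time budget $B$, and a logarithmic parameter $L$.

**Recording outcomes.** A step that would take longer than $\Theta$ is stopped and recorded as having time $\Theta$ and no calls. The recorded outcomes of each pair are divided, in order, into *batches*: $L$ batches of size 1, then $L$ of size 2, then $L$ of size 4, and so on. There are at most $B$ steps, so batches of size at most $B$ suffice. Let $M\le nL^2$ be the number of such batches over all pairs.

**Planning.** Capped runtime does not decompose over subcalls. However, suppose an alarm rings after an exponentially distributed time with half-life $\Theta$. The probability of finishing before the alarm is multiplicative over subcalls. We compute an optimistic estimate $f(s)\in[\frac12,1]$ of this probability for each type. For an outcome $\omega=(c;s_1,\dots,s_k)$, put

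$$h(\omega,f)=2^{-c/\Theta}\prod_{i=1}^kf(s_i).$$

Given a set $J$ of batches, the subroutine $\mathrm{Plan}(J)$ selects for each pair $z$ its latest complete batch $\beta$ that belongs to $J$, and defines

$$F_z(f)=\frac{1}{|\beta|}\Big(L+\sum_{\omega\in\beta}h(\omega,f)\Big).$$

If there is no such batch, it sets $F_z\equiv1$. Let $G$ consist of the $B+1$ multiples of $1/(2B)$ in $[\frac12,1]$, and let $\lceil x\rceil_G$ be the least point of $G$ that is at least $\min\{x,1\}$. Define

$$F(f)(s)=\Big\lceil\max_aF_{(s,a)}(f)\Big\rceil_G .$$

The subroutine iterates $F$ from $f\equiv1$ until it reaches a fixed point $f$. It returns $f$ and a configuration with $\pi(s)\in\arg\max_aF_{(s,a)}(f)$, breaking ties by a fixed rule.

Since $F$ is monotone, the iterates decrease and stop within $SB+1$ rounds. Planning thus takes a number of arithmetic operations polynomial in $B$ and the size of the recorded data. By induction on the rounds,

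$$g\in[\tfrac12,1]^{\mathcal S}\ \text{ and }\ g\le F(g)\quad\Longrightarrow\quad g\le f. \tag{1}$$

---

**Algorithm 1: Shortlist$(\theta,\alpha)$**

**require:** captime $\theta\ge1$, precision $\alpha\in(0,\frac12]$

1. Set $\Theta:=\theta/\alpha$. Let $B\ge2$ be the least integer with $B\ge128\,nL^5\Theta/\alpha$, where $L=10\lceil\log_2B\rceil$.
2. While the total time used is less than $B$, perform one *epoch*:
   - Draw $J$ by including each batch independently with probability $\frac12$.
   - Set $(f,\pi):=\mathrm{Plan}(J)$ and add $\pi$ to the list.
   - Run $\pi$ on one fresh instance after another, recording each outcome. After each step:
     - (a) end the run if no call is pending or the run has lasted at least $\Theta$;
     - (b) end the run and the epoch if a batch has just been completed or the total time is at least $B$.
3. Return the list.

---

A run is *interrupted* if it ends by (b) while (a) does not hold. There are at most $M+1\le B$ epochs, and hence at most $M+1$ interrupted runs.

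For the analysis, draw the contents $D_\beta$ of every batch in advance, and give the $i$th step that uses a pair the $i$th outcome drawn for that pair. By Assumption 2.1 this does not change the distribution of the execution. The variables $D_\beta$ are independent. We also draw the sets $J$ for all $M+1$ possible epochs in advance.

We begin by checking that the estimates are optimistic. Both here and later we use $e^x\le1+x+x^2$ for $|x|\le1$.

**Lemma 4.1** *With probability at least $3/4$, every epoch has $f(s_0)\ge2^{-\mathrm{OPT}/\Theta}$.*

**Proof:** Let $\pi^*$ be optimal, and let $U(s)\in[1,\infty]$ be its expected time to finish a call of type $s$. Then $U(s)=\mathrm E[c+\sum_iU(s_i)]$ under $P_{(s,\pi^*(s))}$. Set $g(s)=\max\{\frac12,2^{-U(s)/\Theta}\}$.

Fix $s$ with $g(s)>\frac12$. For a recorded outcome $\omega$ of $(s,\pi^*(s))$, put $w=h(\omega,g)/g(s)-1\in(-1,1]$. Stopping a long step only increases $h$, so in terms of the true outcome,

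$$\log_2(1+w)\ge\frac{U(s)-c-\sum_iU(s_i)}{\Theta}.$$

The right side has mean zero. Since $\ln(1+w)\le w-w^2/4$ on $(-1,1]$, we get $\mathrm E[w-w^2/4]\ge0$. Therefore

$$\mathrm E\,e^{-w/4}\le\mathrm E[1-w/4+w^2/16]\le1 .$$

By Markov's inequality, a given batch of this pair has $\sum w<-L$ with probability at most $e^{-L/4}\le B^{-3}$. With probability at least $1-MB^{-3}\ge3/4$, this happens for no batch of any such pair.

In that event each of these batches satisfies $\sum_{\omega\in\beta}h(\omega,g)\ge|\beta|g(s)-L$. Hence $F(g)(s)\ge g(s)$ in every epoch. The same inequality is trivial when $g(s)=\frac12$. Now apply (1). ∎

Next we measure how much an estimate overpromises. Consider a step that uses pair $z=(s,a)$ in an epoch with estimate $f$. Its *deficit* is $0$ if $f(s)=\frac12$, and otherwise

$$d=\max\Big\{0,\ 1-\frac{\mathrm E_z[h(\omega,f)^2]}{f(s)^2}\Big\}\in[0,1].$$

Here $\mathrm E_z$ averages over a fresh recorded outcome of $z$, with $f$ held fixed. The square supplies a variance term that will absorb sampling error. The *charge* of a run is the sum of its deficits, plus 1 if it is interrupted. Finally, let

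$$\psi(\pi)=\mathrm E\big[1-4^{-\min\{T(\pi),\Theta\}/\Theta}\big].$$

**Lemma 4.2** *Conditional on the history before a run, its expected charge is at least $\psi(\pi)-(1-f(s_0)^2)$, and its expected duration is at most $2R_\Theta(\pi)$.*

**Proof:** Couple the run with a complete run of $\pi$, of length $T$. Its duration is at most $T$ if $T<\Theta$, and at most $2\Theta$ otherwise. This proves the second claim.

Between steps, when the run has lasted for time $t$, define

$$\Phi=4^{-t/\Theta}\prod_{\text{pending calls}}f(\text{type})^2\le1,\qquad \bar\Phi=\max\{\Phi,\tfrac14\}.$$

A step at type $s$ multiplies $\Phi$ by $h(\omega,f)^2/f(s)^2$. If $f(s)>\frac12$, the conditional mean of the new $\Phi$ is at least $\Phi-d$, so that of the new $\bar\Phi$ is at least $\bar\Phi-d$. If $f(s)=\frac12$, then $\bar\Phi=\frac14$ before the step and cannot decrease.

Initially $\bar\Phi=f(s_0)^2$, and the number of steps is bounded. The expected final value of $\bar\Phi$ is therefore at least $f(s_0)^2$ minus the expected sum of deficits.

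If the run is not interrupted, its final value is exactly $4^{-\min\{T,\Theta\}/\Theta}$. Otherwise it is at most 1. The expected final value is thus at most $1-\psi(\pi)+\Pr(\text{interrupted})$. Combining the two bounds proves the first claim. ∎

It remains to bound the total charge. The difficulty is that the data determine which batches get completed, and this in turn affects $f$. The order of completions carries only $\tilde O(n)$ bits, but that alone is not enough. For example, the bitwise parity of many strings is short, yet together with all the other strings it reveals any one of them.

The next lemma shows that withholding a random half of the batches prevents this. Each batch receives a single allowance $\xi_\beta$ for overfitting, valid in every epoch, and the allowances have a small sum. We write $D_K=(D_\beta)_{\beta\in K}$.

**Lemma 4.3** *Let $D=(D_1,\dots,D_M)$ have independent coordinates. Let $Y$ be any random variable with values in a finite set $\mathcal Y$, and let $L$ be a positive integer. There are nonnegative functions $\xi_1,\dots,\xi_M$ of $(D,Y)$ with*

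$$\mathrm E\sum_\beta\xi_\beta\le2M+4L\ln|\mathcal Y|$$

*and the following property. Fix $\beta$. Let $Y'$ be a function of $Y$, and let $J$ be a uniformly random subset of $\{1,\dots,M\}$ independent of $(D,Y')$. For each value $y'$ of $Y'$ and each set $K\not\ni\beta$, let $W(y',K)\ge0$ be a function of $(D_\beta,D_K)$ with $\mathrm E[W(y',K)\mid D_K]\le1$. Then*

$$\Pr\big(\ln W(Y',J\setminus\{\beta\})>\xi_\beta+L\big)\le4\cdot2^{-L/2}.$$

**Proof:** Write $p_K(y)=\Pr(Y=y\mid D_K)$. For $K\not\ni\beta$, define

$$\ell_\beta(K)=\ln\frac{p_{K\cup\{\beta\}}(Y)}{p_K(Y)},$$

which is almost surely finite. If $K\subseteq K'$ and $\beta\notin K'$, then

$$\mathrm E\big[W(Y',K)\,e^{-\ell_\beta(K')}\big]\le\sum_y\mathrm E\big[W(y',K)\,p_{K'}(y)\big]\le\sum_y\mathrm E\,p_{K'}(y)=1, \tag{2}$$

where $y'$ is the value of $Y'$ determined by $y$. The first inequality follows by splitting on the value of $Y$ and conditioning on $D_{K'\cup\{\beta\}}$. The second follows by conditioning on $D_{K'}$ and using independence.

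Taking $W\equiv1$ gives $\Pr(\ell_\beta(K)<-x)\le e^{-x}$, so the negative part of $\ell_\beta(K)$ has mean at most 1. The mean of $\ell_\beta(K)$ itself is the conditional mutual information $I(Y;D_\beta\mid D_K)$. Its positive part therefore satisfies

$$\mathrm E\,\ell_\beta(K)^+\le1+I(Y;D_\beta\mid D_K).$$

*Choosing the allowances.* Let $K$ be an independent random set that omits each index independently with probability $q=1-2^{-1/L}\ge1/(2L)$. Define

$$\xi_\beta=2\,\mathrm E_K\big[\ell_\beta(K\setminus\{\beta\})^+\big].$$

By independence of the coordinates, $I(Y;D_\beta\mid D_K)=I(Y,D_K;D_\beta)$ for each fixed $K\not\ni\beta$, and this increases with $K$. The chain rule therefore gives, for every fixed $K$,

$$\sum_{\beta\notin K}I(Y;D_\beta\mid D_K)\le I(Y;D\mid D_K)\le\ln|\mathcal Y|.$$

Now average over $K$. The event $\beta\notin K$ has probability $q$ and is independent of $K\setminus\{\beta\}$, so

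$$\sum_\beta\mathrm E_K\,I(Y;D_\beta\mid D_{K\setminus\{\beta\}})\le q^{-1}\ln|\mathcal Y|.$$

This proves the bound on $\mathrm E\sum_\beta\xi_\beta$.

*An independent random set.* Let $K_1,\dots,K_L$ be copies of $K$, independent of each other and of $(D,Y)$. Their intersection $J^\circ$ is a uniformly random set. Write $X(J)=\ln W(Y',J\setminus\{\beta\})$.

Given $(D,Y)$, each $j$ independently satisfies $\ell_\beta(K_j\setminus\{\beta\})\le\xi_\beta$ with probability at least $\frac12$, by Markov's inequality. Also, by (2), each $j$ satisfies $X(J^\circ)\le\ell_\beta(K_j\setminus\{\beta\})+L$ except with probability $e^{-L}$. Hence

$$\Pr\big(X(J^\circ)>\xi_\beta+L\big)\le2^{-L}+Le^{-L}\le3\cdot2^{-L}. \tag{3}$$

*The actual set.* The set $J$ may influence $Y$, and hence $\xi_\beta$, so (3) does not apply to it directly. Put $p=2^{-L/2}$. Let $v\in[-\infty,\infty)$ be the least value such that $X$ exceeds $v$ on at most a $p$ fraction of all sets. Both $X(\cdot)$ and $v$ are determined by $(D,Y')$, so $\Pr(X(J)>v)\le p$.

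If $v>\xi_\beta+L$, then $X$ exceeds $\xi_\beta+L$ on more than a $p$ fraction of all sets. By (3), this fraction has mean at most $3p^2$. Thus $\Pr(v>\xi_\beta+L)\le3p$, and the total failure probability is at most $4p$. ∎

**Lemma 4.4** *The expected total charge of all runs is at most $6nL^5$.*

**Proof:** Let $Y$ list, in order, the pair of each batch that gets completed. Then $|\mathcal Y|\le(n+1)^M$. Since $\ln(n+1)\le L/10$ and $L\ge10$, Lemma 4.3 gives

$$\mathrm E\sum_\beta\xi_\beta\le ML^2/2. \tag{4}$$

Fix an epoch number $e$. Let $Y'$ consist of the first $e-1$ entries of $Y$, or all of them if there are fewer. It is a function of $D$ and the random sets of earlier epochs. The set $J$ of epoch $e$ is therefore independent of $(D,Y')$. Together, $Y'$ and $J$ determine which batches the planner selects.

*Removing one type.* Fix a batch $\beta$ of a pair $z=(s,a)$. For $u\in G$, replace coordinate $s$ of $F$ by the constant $u$, and let $f^u$ be the greatest fixed point of the resulting map on $G^{\mathcal S}$. For fixed values of $Y'$ and $J\setminus\{\beta\}$, the vector $f^u$ depends only on $D_{J\setminus\{\beta\}}$.

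We claim that $f=f^u$ when $u=f(s)$. Indeed, $f$ is then a fixed point of the modified map, so $f\le f^u$. It follows that $F(f^u)(s)\ge F(f)(s)=u$. At all other coordinates $F(f^u)$ equals $f^u$. Thus $f^u\le F(f^u)$, and (1) gives $f^u\le f$.

*Bounding one deficit.* Put $Z_u(\omega)=h(\omega,f^u)/u\in[0,2]$ and

$$W=\frac1{|G|}\sum_{u\in G}\exp\Big(\frac12\sum_{\omega\in\beta}(Z_u(\omega)-1)+\frac{|\beta|}4\big(1-\mathrm E_zZ_u^2\big)\Big).$$

For $Z\in[0,2]$ we have $e^{(Z-1)/2}\le1+(Z^2-1)/4$. Consequently

$$\mathrm E_z\,e^{(Z_u-1)/2}\le\exp\big((\mathrm E_zZ_u^2-1)/4\big).$$

The outcomes in $\beta$ are independent, so $W$ meets the hypothesis of Lemma 4.3.

Suppose that in this epoch $\pi(s)=a$, the planner selects $\beta$ for $z$, and $u=f(s)>\frac12$. Then $F_z(f)\ge u-1/(2B)$, which implies $\sum_{\omega\in\beta}(Z_u(\omega)-1)\ge-2L-1$. Keeping only this term of $W$ gives

$$|\beta|\,(1-\mathrm E_zZ_u^2)\le4\ln W+4\ln(B+1)+4L+2\le4\ln W+5L.$$

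So whenever $\ln W\le\xi_\beta+L$, every step of the epoch that uses $z$ with $\beta$ selected has deficit

$$d\le(4\xi_\beta+9L)/|\beta|. \tag{5}$$

*Summing the deficits.* Call the execution *clean* if two conditions hold in every epoch. First, $\ln W\le\xi_\beta+L$ for every batch $\beta$. Second, for every pair with at least $L$ complete batches, one of the latest $L$ belongs to $J$. By a union bound, the execution fails to be clean with probability at most

$$B^2\cdot4\cdot2^{-L/2}+B^2\,2^{-L}\le1/B.$$

There are at most $B$ steps, so such executions contribute at most 1 to the expected sum of deficits.

In a clean execution, each pair is used at most $L$ times with no batch selected. A batch $\beta$ is selected only while one of the next $L$ batches of its pair is being filled. These hold at most $2L|\beta|$ outcomes. By (5), the deficits sum to at most $nL+2L\sum_\beta(4\xi_\beta+9L)$.

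Using (4) and adding the interrupted runs, the expected total charge is at most

$$nL+4ML^3+18ML^2+1+(M+1)\le6ML^3\le6nL^5. \qquad∎$$

**Theorem 4.5** *Shortlist$(\theta,\alpha)$ uses time at most $2B=O\big(n\theta\alpha^{-2}\log^5(n\theta/\alpha)\big)$ and lists at most $nL^2+1$ configurations. With probability at least $\frac12$, one of them satisfies*

$$R_\theta(\pi)\le\frac{1+\alpha}{1-\alpha}\,\mathrm{OPT}. \tag{6}$$

**Proof:** The time is at most $B+\Theta$, and each epoch lists one configuration. For the last claim we use two lower bounds on $\psi$:

$$\psi(\pi)\ge\frac{3R_\Theta(\pi)}{4\Theta},\qquad \psi(\pi)\ge(1-\alpha)\frac{\ln4}{\Theta}R_\theta(\pi).$$

The first follows from $1-4^{-x}\ge3x/4$ on $[0,1]$. The second follows from $1-e^{-x}\ge x(1-x/2)$, applied to $x=(\ln 4)\min\{T,\theta\}/\Theta\le\alpha\ln4$.

Call a run *wasted* if its epoch has $f(s_0)\ge2^{-\mathrm{OPT}/\Theta}$ and its configuration violates (6). This is determined before the run starts. For a wasted run,

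$$1-f(s_0)^2\le\frac{\ln4}{\Theta}\,\mathrm{OPT}\le\frac{\psi(\pi)}{1+\alpha}.$$

By Lemma 4.2, its expected charge is at least $\alpha\psi(\pi)/2$. This is at least $3\alpha/(16\Theta)$ times its expected duration. Charges are nonnegative, so Lemma 4.4 bounds the expected total duration of wasted runs by

$$\frac{16\Theta}{3\alpha}\cdot6nL^5\le\frac B4.$$

The runs last at least $B$ in total, so they are all wasted with probability at most $\frac14$. With probability at least $\frac12$, the event of Lemma 4.1 holds and some run is not wasted. That run's configuration satisfies (6). ∎

Algorithm 2 finds a suitable captime by doubling and chooses from the shortlist.

---

**Algorithm 2: Recursive Procrastination**

**require:** $\epsilon,\delta,\zeta\in(0,1)$

Set $\alpha:=\epsilon/25$. For stages $i=1,2,\dots$:

1. Set $\theta:=2^i$. Let $\mathcal C$ be the union of $\lceil\log_2(4i^2/\zeta)\rceil$ independent outputs of Shortlist$(\theta,\alpha)$.
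2. Set $m:=\lceil3\alpha^{-2}\delta^{-1}\ln(8i^2|\mathcal C|/\zeta)\rceil$.
3. Run each $\pi\in\mathcal C$ on $m$ fresh instances with captime $\theta$. Discard $\pi$ as soon as its total time exceeds $m\delta\theta/2$.
4. If any configuration remains, return one with the least total time.

---

**Theorem 4.6** *With probability at least $1-\zeta$, Recursive Procrastination returns an $(\epsilon,\delta)$-optimal configuration within time*

$$O\!\left(\frac{n\cdot\mathrm{OPT}}{\delta\epsilon^2}\,\log^6\frac{2n\cdot\mathrm{OPT}}{\delta\epsilon\zeta}\right).$$

**Proof:** Let $\hat R(\pi)$ be the average capped time of all $m$ runs of $\pi$, including any that are skipped because $\pi$ is discarded. A capped time lies in $[0,\theta]$ and has variance at most $\theta R_\theta(\pi)$. By Bernstein's inequality,

$$|\hat R(\pi)-R_\theta(\pi)|\le\alpha\big(R_\theta(\pi)+\delta\theta\big) \tag{7}$$

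except with probability $2e^{-m\alpha^2\delta/3}$. Thus (7) holds throughout stage $i$ except with probability $\zeta/(4i^2)$. By Theorem 4.5, the same bound applies to the event that $\mathcal C$ contains no configuration satisfying (6). These probabilities sum to less than $\zeta$, so assume that none of the failures occurs.

Every stage then contains a configuration $\pi^\circ$ with

$$\hat R(\pi^\circ)\le(1+4\alpha)\mathrm{OPT}+\alpha\delta\theta.$$

This is at most $\delta\theta/2$ once $\delta\theta\ge4\,\mathrm{OPT}$. Since $\mathrm{OPT}\ge1$, the algorithm stops at a stage with $\delta\theta<8\,\mathrm{OPT}$. The returned $\pi$ minimizes $\hat R$ over $\mathcal C$, so by (7),

$$R_\theta(\pi)\le\frac{\hat R(\pi^\circ)+\alpha\delta\theta}{1-\alpha}\le\frac{1+20\alpha}{1-\alpha}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

Also, $\hat R(\pi)\le\delta\theta/2$ and (7) give $R_\theta(\pi)\le\delta\theta$. Hence $\Pr(T(\pi)>\theta)\le\delta$.

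Let $\lambda$ denote the logarithm in the theorem. A stage makes $O(\lambda)$ calls to Shortlist, each taking time $O(n\theta\alpha^{-2}\lambda^5)$. It then tests $O(n\lambda^3)$ configurations, each for time $O(\theta\alpha^{-2}\lambda)$. Summing over the doubling values $\theta<8\,\mathrm{OPT}/\delta$ gives the bound. ∎

## 5 The Case of Many Options

An option may itself be a vector of continuous parameters. For infinite spaces, Kleinberg *et al.* [2017] compete with the $\gamma$-quantile of a sampling distribution over configurations. Example 2.3 shows how weak that target can be for a recursive solver. We instead compete with making a top-$\gamma$ choice *at every type simultaneously*. A random configuration may do this with probability only $\gamma^S$.

Suppose options for type $s$ can be sampled from a distribution $Q_s$. Call $U:\mathcal S\to[0,\infty]$ a *$\gamma$-bound* if, for every $s$, an option $a\sim Q_s$ satisfies

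$$\mathrm E_{P_{(s,a)}}\Big[c+\sum_iU(s_i)\Big]\le U(s) \tag{8}$$

with probability at least $\gamma$. Let $\mathrm{OPT}_\gamma$ be the infimum of $U(s_0)$ over all $\gamma$-bounds, and assume it is finite. For static configuration this is the usual $\gamma$-quantile.

**Corollary 5.1** *Sample $\lceil\gamma^{-1}\ln(S/\zeta)\rceil$ options for each type and run Algorithm 2. With probability at least $1-2\zeta$, it returns a configuration that is $(\epsilon,\delta)$-optimal with respect to $\mathrm{OPT}_\gamma$, within time $\tilde O\big(S\cdot\mathrm{OPT}_\gamma/(\gamma\delta\epsilon^2)\big)$.*

**Proof:** Fix a $\gamma$-bound $U$. With probability at least $1-\zeta$, every type receives an option satisfying (8). Consider a configuration made of such options. By induction on $j$, its expected time in the first $j$ levels of recursion from a call of type $s$ is at most $U(s)$. By monotone convergence, its expected runtime is at most $U(s_0)$.

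Letting $U(s_0)$ decrease to $\mathrm{OPT}_\gamma$ shows that the sampled problem has optimum at most $\mathrm{OPT}_\gamma$ with probability at least $1-\zeta$. Now apply Theorem 4.6. ∎

## 6 Near-Optimality of Runtime

We adapt the lower bound of Kleinberg *et al.* [2017, Theorem 6.1] to any number of types. It holds even for procedures that can execute any pair at will, without first reaching a call of its type.

**Theorem 6.1** *Let $S\ge1$, $A\ge2$, $\epsilon\le\frac14$ and $\delta\le\frac18$. There is a family of problems with $S$ types, $A$ options per type and a common value of OPT with the following property. Any procedure that returns an $(\epsilon,\delta)$-optimal configuration within time $t$ with probability $3/4$ on each of them has $t=\Omega\big(SA\cdot\mathrm{OPT}/(\delta\epsilon^2)\big)$.*

**Proof:** Number the types $0,\dots,S-1$, start at type 0, and put $\kappa=2S$. At each type $j<S-1$, one option takes time 1 and makes one call of type $j+1$. The other $S(A-1)+1$ pairs are *terminal* and make no calls. A terminal pair at type $j$ takes either time $\kappa-j$ or, if the step is *slow*, time $\kappa/\delta-j$. Every configuration ends at one terminal pair, and its total time is $\kappa$ or $\kappa/\delta$.

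In the null problem, each terminal pair is slow with probability $p=4\delta$. In problem $z$, the terminal pair $z$ is instead slow with probability $p'=(1-2\epsilon)p$. The family consists of the problems $z$.

In problem $z$ we have $\mathrm{OPT}\le5\kappa$. A configuration that does not end at $z$ has mean runtime $\mathrm{OPT}+8\epsilon(1-\delta)\kappa>(1+\epsilon)\mathrm{OPT}$. Its slow runs cannot be capped, because $p>\delta$. A correct output must therefore end at $z$.

Stop the procedure at time $t$. A terminal step is informative only if it lasts at least $\kappa/2$, so there are at most $2t/\kappa$ informative steps. In the null problem, at most one terminal pair is the endpoint of the output with probability above $\frac12$. At least $SA/2$ other terminal pairs remain. One of them, $z$, receives at most $4t/(\kappa SA)$ informative steps in expectation.

The transcripts in the null problem and problem $z$ have total variation distance at least $\frac14$. By Pinsker's inequality, their KL divergence is at least $\frac18$. Each informative step on $z$ contributes at most

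$$\frac{(p-p')^2}{p'(1-p')}\le64\,\delta\epsilon^2,$$

and other steps contribute nothing. The chain rule gives $t\ge\kappa SA/(2048\,\delta\epsilon^2)$. ∎

## 7 An Extension to Reinforcement Learning

Consider an unknown Markov decision process with $S$ states and $A$ actions. Episodes begin at a fixed state and end in success or failure. Suppose every stationary policy has expected episode length at most a known $H\ge1$. The learner can only play episodes and has no simulator.

**Theorem 7.1** *For every $\epsilon,\zeta\in(0,\frac12]$, a policy whose success probability is within $\epsilon$ of the best stationary policy's can be found, with probability at least $1-\zeta$, from*

$$SA\,\epsilon^{-2}\cdot\mathrm{polylog}\big(SAH/(\epsilon\zeta)\big)$$

*episodes.*

**Proof:** Treat states as types and actions as options, and put $\kappa=H/\epsilon$. Add a root type whose only option takes time $\kappa$ and calls the initial state. Assign time 1 to each transition, plus $\kappa$ if it ends the episode in failure.

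Let $p(\pi)$ be the failure probability of $\pi$, and let $p^*$ be its minimum. Then $\mathrm{OPT}\le\kappa(1+\epsilon+p^*)$ and $R_{2\kappa}(\pi)\ge\kappa(1+p(\pi))$. By Theorem 4.5, Shortlist$(2\kappa,\epsilon)$ lists a policy with $p(\pi)\le p^*+11\epsilon$ with probability at least $\frac12$.

Each run takes time at least $\kappa$, so Shortlist uses at most $2B/\kappa=\tilde O(SA/\epsilon^2)$ episodes. Repeat it $O(\log(1/\zeta))$ times. Then estimate the failure probability of each of the $\tilde O(SA)$ listed policies to within $\epsilon$, using $\tilde O(1/\epsilon^2)$ episodes each. Return the best, and rescale $\epsilon$. ∎

Discounted processes with rewards in $[0,1]$ are a special case. End the episode with probability $1/H$ after each action, and declare success with probability equal to the last reward. Accuracy $\eta$ in the discounted value of the initial state then takes $\tilde O(SAH^3/\eta^2)$ transitions in expectation. This is the rate known for learners with a simulator [Azar *et al.*, 2013; Agarwal *et al.*, 2020], and it has no additive $S^2A$ term. The theorem does not cover time-dependent policies with a fixed horizon.

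## 8 Conclusions

When types determine the statistical behavior of calls, a dynamic or recursive solver can be configured in time nearly linear in its number of local choices and in the runtime of its best configuration. Up to logarithmic factors, depth, branching, nontermination and the need to reach each type add nothing to the worst-case cost.

Three limitations remain. Our constants and logarithmic factors are much larger than those of static procedures. Our bounds count solver time, and the planning done between runs, although polynomial, could dominate when steps are cheap. Finally, real solvers satisfy Assumption 2.1 only approximately, especially when later calls depend on the values that earlier ones return. Theorem 3.1 shows that the assumption cannot simply be dropped, and it is open how far it can be weakened.
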